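# Halving the Greedy Bound for Stochastic Submodular Optimization under Matroid Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Greedy maximization of a monotone submodular function under $p$ matroid constraints loses a factor of at most $p+1$. Golovin and Krause showed that this bound survives when chosen items reveal random states and the benchmark is the best adaptive policy. We prove that for independent states the factor can be asymptotically halved. For every adaptive monotone submodular objective, local search finds a set within a factor $p/2+O(p^{3/5})$ of the optimal adaptive policy, without observing any state. For deterministic objectives the factor is $p/2+O(p^{1/3})$. This improves on the previous leading terms of $0.819p$ for submodular functions and $0.694p$ for linear functions, and it matches the leading term known for the unweighted problem. We apply the method to match-making in groups.

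## 1. Introduction

Maximizing a monotone submodular function under $p$ matroid constraints is a basic problem of discrete optimization. Fisher et al. [1] proved that the greedy solution is within a factor $p+1$ of the optimum. Lee et al. reduced the factor to $p+\epsilon$ for $p\ge2$ [2], and to $p/2+\epsilon$ when the objective is cardinality [3]. For set packing and, more generally, $p$-exchange systems, Berman [4] and Ward [5] reached $p/2+O(1)$ with linear and submodular objectives, respectively. Their analyses need exchanges that can be performed simultaneously, which general matroids do not provide. For general matroids, the first leading constant below one for linear objectives is due to Singer and Thiery [6]. The best bounds we know of are those of Feldman and Ward [7]: $0.819p+O(\sqrt p)$ for monotone submodular objectives and $(p+1)\ln 2+\epsilon$ for linear ones. A factor linear in $p$ is unavoidable unless $NP\subseteq BPP$ [8].

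In many applications each chosen item reveals a random state, and later choices may depend on it. Golovin and Krause introduced *adaptive submodularity* for such problems [9]. They proved that the adaptive greedy policy is within a factor $p+1$ of the best policy [10], and applied this to match-making with independent outcomes. For one matroid and submodular functions of independent outcomes, the factor $e/(e-1)+\epsilon$ is attainable [11]. For many matroids, we know of no improvement to the leading term $p$. The natural route is to approximate the best non-adaptive solution and then pay the adaptivity gap, which is $2$ in the worst case [12, 13]. This gives about $1.64p$, which is worse than greedy.

In this article, we obtain the factor $p/2+o(p)$ against the adaptive optimum, for arbitrary matroids and any adaptive monotone submodular objective with independent states. The result is new even for deterministic linear objectives. Our algorithm uses Berman's potential, the sum of squared weights, together with Ward's ordered marginal weights. The analysis has two new steps. First, a group of entering items can share one deletion, provided that each needs it in a different matroid and the other members have only light conflicts there. Second, the resulting bound scales down when the optimal solution is randomly thinned, and thinning removes almost all of the advantage of adaptivity.

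Our improvement is asymptotic in $p$. With our unoptimized constants, the adaptive bound for general matroids beats $p+1$ only for $p$ in the thousands. For match-making in groups of at most $p$ people we prove a sharper bound, which beats $p+1$ for all $p\ge6$.

## 2. Background

We first describe the constraints and then the adaptive model.

### 2.1. Submodular optimization under $p$ matroid constraints

Let $E$ be a set of $n\ge 2$ items. For $F:2^E\to\mathbb R$ write $F(e\mid A):=F(A+e)-F(A)$. The function $F$ is *monotone submodular* if these marginals are nonnegative and do not increase as $A$ grows.

**Definition 1 ($p$-matchoid).** *Let $M_1,M_2,\dots$ be matroids on nonempty sets $E_1,E_2,\ldots\subseteq E$, with each item in at most $p$ of these sets. A set $S$ is* feasible *if $S\cap E_i$ is independent in $M_i$ for all $i$. The family $\mathcal I$ of feasible sets is a $p$-matchoid.*

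Intersections of $p$ matroids are $p$-matchoids. So are degree constraints in hypergraphs whose edges have at most $p$ vertices. We regard each $M_i$ as a matroid on all of $E$, in which the items outside $E_i$ belong to no circuit. We discard items that are infeasible on their own.

### 2.2. Adaptive optimization

We use the notation of [10]. A random *realization* $\Phi:E\to O$ gives each item a state from a finite set $O$. **Throughout, the states $\Phi(e)$ are independent.** A *partial realization* $\Psi$ assigns states of positive probability to a set $\mathrm{dom}(\Psi)$ of items, and $\Phi\sim\Psi$ means that $\Phi$ extends $\Psi$.

A *policy* $\pi$ selects distinct items one at a time and sees the state of each before choosing the next. It is feasible if its selected set $E(\pi,\Phi)$ always lies in $\mathcal I$. For a utility $f:2^E\times O^E\to\mathbb R_{\ge0}$, let $f_{\rm avg}(\pi):=\mathbb E[f(E(\pi,\Phi),\Phi)]$. Our benchmark is

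$$\mathrm{OPT}:=\max_{\text{feasible }\pi}f_{\rm avg}(\pi).$$

A deterministic policy attains this maximum.

### 2.3. Adaptive submodularity

Define

$$\Delta(e\mid\Psi):=\mathbb E\left[f(\mathrm{dom}(\Psi)+e,\Phi)-f(\mathrm{dom}(\Psi),\Phi)\mid\Phi\sim\Psi\right].$$

**Definition 2 ([9]).** *The function $f$ is* adaptive monotone submodular *if $\Delta(e\mid\Psi)\ge\Delta(e\mid\Psi')\ge0$ whenever $\Psi\subseteq\Psi'$ and $e\notin\mathrm{dom}(\Psi')$.*

The value of a fixed set $S$ is $F(S):=\mathbb E[f(S,\Phi)]$. If $\Phi_S$ is the restriction of $\Phi$ to $S$, then

$$F(e\mid S)=\mathbb E\left[\Delta(e\mid\Phi_S)\right].\tag{1}$$

Hence $F$ is monotone submodular. We subtract a constant from $f$ so that $F(\emptyset)=0$. This changes no marginal, and a guarantee for the shifted objective implies the same guarantee for the original one. Let $D:=\max_e\Delta(e\mid\emptyset)$. We assume $D>0$, since otherwise the problem is trivial.

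An algorithm may test independence in each matroid, sample from the prior, and evaluate $\Delta$.

## 3. Adaptive Optimization over $p$-Matchoids

Our algorithm maintains an ordered feasible set $S=(s_1,\dots,s_k)$. The *weight* of $s_j$ is

$$w(s_j):=F(s_j\mid\{s_1,\dots,s_{j-1}\}).$$

The weights sum to $F(S)$. For $R\subseteq S$ write $w^2(R):=\sum_{s\in R}w(s)^2$.

**Definition 3 (Exchange).** *An* exchange *$(A,C)$ consists of a nonempty ordered feasible set $A=(a_1,\dots,a_r)$ disjoint from $S$, and a set $C\subseteq S$ with $|C|\le1$. For each $i$, let $R_i\subseteq S\setminus C$ minimize $w^2(R_i)$ subject to $(S\setminus(C\cup R_i))\cup A$ being independent in $M_i$. The exchange deletes $C$ and every $R_i$ from $S$ and appends $A$. Its* gain *is*

$$\sum_{j=1}^rF(a_j\mid S\cup\{a_1,\dots,a_{j-1}\})^2-w^2(C)-\sum_iw^2(R_i).\tag{2}$$

*We call $S$ an $(m,\tau)$-local optimum if $F(S)\ge D$ and every exchange with $|A|\le m$ has gain at most $\tau$.*

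We can now state our main result.

**Theorem 4.** *Let $f$ be adaptive monotone submodular with independent states, let $\mathcal I$ be a $p$-matchoid, and fix $\eta\in(0,1/2]$. In time $n^{O(1/\eta^2)}\mathrm{poly}(p)$, and without observing any state, one can compute a feasible set $S$ such that, with probability at least $1-2^{-n}$,*

$$\max_{T\in\mathcal I}F(T)\le\left(\left(\tfrac12+4\eta^2\right)p+\frac{12}{\eta}+4\right)F(S)\tag{3}$$

*and, for every $z\in(0,1)$,*

$$\mathrm{OPT}\le\frac1{1-z}\left(\left(\tfrac12+4\eta^2\right)p+\frac{12/\eta+4}{z}\right)F(S).\tag{4}$$

Taking $\eta^2$ and $z$ proportional to $\epsilon$ in (4) gives the factor $(1/2+\epsilon)p+O(\epsilon^{-3/2})$, in time $n^{O(1/\epsilon)}\mathrm{poly}(p)$. For fixed large $p$, the choice $\eta=p^{-1/5}$, $z=p^{-2/5}$ gives $p/2+O(p^{3/5})$. For deterministic objectives the algorithm needs no sampling, and (3) with $\eta=p^{-1/3}$ gives $p/2+16p^{1/3}+4$ for all $p\ge8$.

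The proof occupies the rest of this section.

### 3.1. Finding a local optimum

**Lemma 5.** *For $0<\tau\le D^2$, an $(m,\tau)$-local optimum can be found with probability at least $1-2^{-n}$ in time $n^{O(m)}\mathrm{poly}(p,D^2/\tau)$.*

PROOF. An exchange preserves feasibility. By submodularity, it does not lower the weight of any surviving item, and the new weight of $a_j$ is at least the marginal in (2). So the potential $w^2(S)$ grows by at least the value of (2). This holds for any sets $R_i$ that restore independence.

Start from a singleton of value $D$. The potential begins at $D^2$ and never exceeds $nD^2$. As long as it does not decrease, $F(S)\ge\sqrt{w^2(S)}\ge D$.

The matroid greedy algorithm computes $R_i$. It starts with $A$, scans $S\setminus C$ by nonincreasing weight, and keeps each item that preserves independence in $M_i$. Since $(S\setminus C)\cup(A\setminus E_i)$ is independent in $M_i$, such a scan rejects at most $|A\cap E_i|$ items, whatever its order. Thus (2) involves at most $N:=m+1+pm$ squares.

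By (1), every marginal of $F$ is the mean of a random variable in $[0,D]$ that we can sample. Estimate each required marginal to within $\tau/(6DN)$, and compute the sets $R_i$ and the gains from these estimates. For the sets produced by any scan, (2) is then estimated to within $\tau/3$.

Perform an exchange whenever its estimated gain is at least $2\tau/3$. This raises the potential by at least $\tau/3$, so at most $3nD^2/\tau$ exchanges occur. At termination every true gain is at most $\tau$. Hoeffding's inequality and a union bound give the stated probability and running time. $\square$

### 3.2. Prices in a single matroid

Let $S$ be a set with nonnegative weights $w$, and write $S_{>y}:=\{s\in S:w(s)>y\}$. Let $T$ be disjoint from $S$. We call $c:T\to\mathbb R_{\ge0}$ a *price function for $(T,S)$ in $M_i$* if

$$S_{>y}\cup\{t\in T:c(t)\le y\}\ \text{ is independent in $M_i$ for every }y\ge0.$$

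This property is preserved when $S$ or $T$ is replaced by a subset.

Part (a) of the next lemma is the exchange argument familiar from the analysis of greedy [1]. Part (c) is Brualdi's argument [14], applied in a suitable minor.

**Lemma 6.** *Let $S$ and $T$ be disjoint independent sets of $M_i$.*

*(a) There is a price function $c$ with $\sum_{t\in T}c(t)\le\sum_{s\in S\cap E_i}w(s)$.*

*(b) For every price function $c$, there is $R\subseteq S$ such that $(S\setminus R)\cup T$ is independent and $w^2(R)\le\sum_{t\in T}c(t)^2$.*

*(c) Let $c$ be a price function, let $0\le\ell<\theta$, and put $B:=S_{>\ell}\cup\{t:c(t)\le\ell\}$. Let $Z$ consist of the items $t\in T$ for which $\ell<c(t)\le\theta$ and $B+t$ is dependent. There is an injection $\sigma:Z\to S$ such that $\ell<w(\sigma(t))\le\theta$ and $B-\sigma(t)+t$ is independent for every $t\in Z$.*

PROOF. (a) Start with $T$ and insert the items of $S$ by nonincreasing weight. If inserting $s$ creates a circuit, then $s\in E_i$, and the circuit contains some $t\in T$ because $S$ is independent. Delete $t$ and set $c(t):=w(s)$. Items that are never deleted get price zero. Once exactly the items of $S_{>y}$ have been inserted, the current independent set still contains every item of price at most $y$.

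(b) Start with $T$, scan $S$ by nonincreasing weight, and keep each item that preserves independence. Let $R$ be the rejected items. For every $y\ge0$,

$$|R\cap S_{>y}|=|S_{>y}\cup T|-\mathrm{rank}(S_{>y}\cup T)\le|\{t:c(t)>y\}|.$$

Multiply by $2y$ and integrate over $y\ge0$.

(c) Put $K:=S_{>\theta}\cup\{t:c(t)\le\ell\}$ and $W:=S_{>\ell}\setminus S_{>\theta}$, so that $B=K\cup W$. Both $B$ and $K\cup Z$ are independent, by the definition of a price function at $y=\ell$ and $y=\theta$. For $t\in Z$, let $N(t)$ be the items of $W$ in the unique circuit of $B+t$.

For any $Y\subseteq Z$, the independent set $K\cup Y$ is spanned by $K\cup\bigcup_{t\in Y}N(t)$. Hence $|\bigcup_{t\in Y}N(t)|\ge|Y|$. Hall's theorem gives distinct representatives $\sigma(t)\in N(t)$, and deleting $\sigma(t)$ breaks the circuit of $B+t$. $\square$

Part (b) bounds the cost of admitting many items at once, but it does not say which items must leave. Part (c) names one of them. We will use (c) in just one matroid for each entering item.

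### 3.3. Comparing a local optimum with a feasible set

**Lemma 7.** *Let $\eta\in(0,1/2]$, $m:=\lceil\eta^{-2}\rceil+1$ and $\tau:=(\eta D/(2n))^2$. Let $S$ be an $(m,\tau)$-local optimum. For every $T\in\mathcal I$ there are charges $\kappa:T\to\mathbb R_{\ge0}$ with $\sum_{t\in T}\kappa(t)\le pF(S)$ such that every $T'\subseteq T$ satisfies*

$$F(T')\le\left(\tfrac12+4\eta^2\right)\sum_{t\in T'}\kappa(t)+\left(\frac{12}\eta+4\right)F(S).\tag{5}$$

PROOF. For each $i$, take a price function $c_i$ for $(T\setminus S,S)$ in $M_i$ from Lemma 6(a). Put $\kappa(t):=\sum_ic_i(t)$ on $T\setminus S$, and $\kappa:=0$ on $T\cap S$. Each item of $S$ lies in at most $p$ sets $E_i$, so the charges sum to at most $pF(S)$.

Fix $T'\subseteq T$ and order $T'\setminus S$ arbitrarily. Let $u(t)$ be the marginal of $t$ with respect to $S$ and the predecessors of $t$ in this order. Then

$$F(T')\le F(S)+\sum_{t\in T'\setminus S}u(t).\tag{6}$$

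We give every subset $A\subseteq T'\setminus S$ the induced order. By submodularity, the marginal of each $t\in A$ in (2) is then at least $u(t)$.

Define the *excess* of $t$ as

$$x(t):=u(t)-\left(\tfrac12+4\eta^2\right)\kappa(t).$$

Call $t$ *rich* if $x(t)>0$ and $u(t)>D/n$. The other items have total excess at most $D\le F(S)$. By (6), it suffices to prove

$$\sum_{t\text{ rich}}x(t)\le\left(\frac{12}\eta+2\right)F(S).\tag{7}$$

*Step 1: the scale of a rich item.* For rich $t$, let $\lambda(t):=\max_ic_i(t)$, and let $i(t)$ be an index attaining this maximum. We omit the argument $t$ in this step.

Apply Lemma 6(b) in every matroid to the exchange $(\{t\},\emptyset)$. Local optimality and richness give

$$u^2\le\sum_ic_i^2+\tau\le\lambda\kappa+\tau\le\frac{2\lambda u}{1+8\eta^2}+\frac{\eta^2u^2}{4}.$$

Since $(1-\eta^2/4)(1+8\eta^2)\ge1$, we get $u\le2\lambda$.

Let the *scale* $\theta$ of $t$ be the integer power of two with $\theta/2<\lambda\le\theta$. From $\kappa<2u$ and $\theta\ge u/2>D/(2n)$ we obtain

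$$\kappa<4\lambda,\qquad\eta\theta<\lambda,\qquad\tau<\eta^2\theta^2.\tag{8}$$

Moreover, $u^2\ge2\lambda u-\lambda^2$ and $\sum_{i\ne i(t)}c_i^2\le\lambda(\kappa-\lambda)$. Using $\kappa\ge\lambda>\theta/2$, we conclude that

$$u^2-\sum_{i\ne i(t)}c_i^2\ \ge\ \lambda(2u-\kappa)\ =\ 2\lambda x+8\eta^2\lambda\kappa\ \ge\ \theta x+2\eta^2\theta^2.\tag{9}$$

*Step 2: sharing a deletion.* For an index $i$ and a scale $\theta$, put

$$B_{i,\theta}:=S_{>\eta\theta}\cup\{t\in T\setminus S:c_i(t)\le\eta\theta\}.$$

Call a set $A$ of rich items of scale $\theta$ *compatible* if $c_{i(t)}(t')\le\eta\theta$ for all distinct $t,t'\in A$. By (8), the members of a compatible set have distinct indices $i(t)$.

Suppose that $A$ is compatible and $1\le|A|\le m$. Suppose also that $C\subseteq S$ has at most one item, and that $(B_{i(t),\theta}\setminus C)+t$ is independent in $M_{i(t)}$ for every $t\in A$. We claim that

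$$\theta\sum_{t\in A}x(t)+(|A|-1)\,\eta^2\theta^2<w^2(C).\tag{10}$$

To prove this, lower the largest price of each $t\in A$ by setting

$$b_i(t):=\begin{cases}\eta\theta&\text{if }i=i(t),\\ c_i(t)&\text{otherwise.}\end{cases}$$

We check that $b_i$ is a price function for $(A,S\setminus C)$ in $M_i$. This is immediate if $i$ is not the index of a member of $A$. Otherwise $i=i(t)$ for a unique $t\in A$, and there are two cases.

- If $y<\eta\theta$, then $t$ is excluded from $\{a\in A:b_i(a)\le y\}$. The required independence follows because $c_i$ is a price function.
- If $y\ge\eta\theta$, then compatibility gives $(S\setminus C)_{>y}\cup A\subseteq(B_{i,\theta}\setminus C)+t$. This set is independent by assumption.

By Lemma 6(b), the exchange $(A,C)$ has $w^2(R_i)\le\sum_{t\in A}b_i(t)^2$ for every $i$. Its gain is at most $\tau$, so

$$\sum_{t\in A}\Big(u(t)^2-\sum_{i\ne i(t)}c_i(t)^2-\eta^2\theta^2\Big)\le w^2(C)+\tau.$$

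Together with (9) and $\tau<\eta^2\theta^2$, this proves (10).

*Step 3: forming groups.* Let $t$ be rich with scale $\theta$. Then $B_{i(t),\theta}+t$ is dependent in $M_{i(t)}$. Otherwise (10) with $A=\{t\}$ and $C=\emptyset$ would give $x(t)<0$.

Apply Lemma 6(c) separately for each pair $(i,\theta)$, with $\ell=\eta\theta$. Every rich $t$ of scale $\theta$ receives a *center* $\sigma(t)\in S$ from the pair $(i(t),\theta)$. It satisfies $0<w(\sigma(t))\le\theta$, and $B_{i(t),\theta}-\sigma(t)+t$ is independent in $M_{i(t)}$.

Let $G_{s,\theta}$ be the set of rich items with center $s$ and scale $\theta$. Since each map from Lemma 6(c) is injective, the members of $G_{s,\theta}$ have distinct indices $i(t)$.

Inequality (10), with $C=\{s\}$, applies to every nonempty compatible $A\subseteq G_{s,\theta}$ of size at most $m$. Size $m$ is impossible, because $(m-1)\eta^2\theta^2\ge\theta^2\ge w(s)^2$. Subsets of compatible sets are compatible, so larger sizes are impossible too. Hence *every* compatible $A\subseteq G_{s,\theta}$ satisfies

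$$\sum_{t\in A}x(t)\le\frac{w(s)^2}{\theta}.\tag{11}$$

*Step 4: few compatible sets cover a group.* For distinct $t,t'\in G_{s,\theta}$, draw an arc from $t'$ to $t$ if $c_{i(t)}(t')>\eta\theta$. The arcs leaving $t'$ correspond to distinct indices other than $i(t')$. By (8), their number is at most

$$\frac{\kappa(t')-\lambda(t')}{\eta\theta}<\frac3\eta.$$

Every nonempty subgraph of the underlying undirected graph therefore has a vertex of degree at most $6/\eta$. So the graph has a proper coloring with at most $6/\eta+1$ colors, and each color class is compatible.

The group $G_{s,\theta}$ is empty unless $\theta\ge w(s)>0$. The reciprocals of the powers of two that are at least $w(s)$ sum to at most $2/w(s)$. Summing (11) over colors, scales and centers gives

$$\sum_{t\text{ rich}}x(t)\le\left(\frac6\eta+1\right)\sum_{s\in S}2w(s),$$

which is (7). $\square$

### 3.4. Thinning an adaptive policy

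Gupta et al. [12] and Bradac et al. [13] bound adaptivity gaps by running a policy on simulated states and selecting the resulting set. We keep only a random $z$-fraction of that set. For small $z$, it retains almost its proportional share of the adaptive value.

**Lemma 8.** *Let $\pi$ be a deterministic policy and let $T:=E(\pi,\Phi)$. Mark each item independently with probability $z\in(0,1)$, and let $T'$ be the set of marked items of $T$. Then*

$$\mathbb E[F(T')]\ge z(1-z)f_{\rm avg}(\pi).$$

PROOF. Put $h(\Psi):=\mathbb E[f(\mathrm{dom}(\Psi),\Phi)\mid\Phi\sim\Psi]$, so that $h(\emptyset)=0$. Because states are independent, extending $\Psi$ by a new item $e$ with a state drawn from its prior raises $h$ by $\Delta(e\mid\Psi)$ in expectation.

Let $e_1,\dots,e_k$ be the items that $\pi$ selects under $\Phi$, and let $\Phi'$ be an independent realization. Define four sequences of partial realizations:

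- $\Psi_j$ gives $e_1,\dots,e_j$ their states under $\Phi$;
- $\alpha_j$ is the restriction of $\Psi_j$ to unmarked items;
- $\beta_j$ gives the marked items among $e_1,\dots,e_j$ their states under $\Phi'$;
- $\gamma_j:=\alpha_j\cup\beta_j$.

For each such sequence $\chi$, write $\Sigma(\chi):=\mathbb E\big[\sum_{j=1}^k\Delta(e_j\mid\chi_{j-1})\big]$.

Condition on the marks and both states of the first $j-1$ selected items. This determines whether $e_j$ exists and which item it is. Its mark and its two states are still independent and have their original distributions. Summing expected increments gives

$$\mathbb E\,h(\Psi_k)=\Sigma(\Psi),\quad\mathbb E\,h(\alpha_k)=(1-z)\Sigma(\alpha),\quad\mathbb E\,h(\beta_k)=z\Sigma(\beta),\quad\mathbb E\,h(\gamma_k)=\Sigma(\gamma).$$

Adaptive submodularity gives $\Sigma(\alpha)\ge\Sigma(\Psi)$ and $\Sigma(\beta)\ge\Sigma(\gamma)$.

Given $\Phi$ and the marks, $\gamma_k$ extends $\alpha_k$ by a fixed set of items whose states are drawn independently from their priors. Adaptive monotonicity therefore gives $\mathbb E\,h(\gamma_k)\ge\mathbb E\,h(\alpha_k)$.

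Finally, $\mathbb E\,h(\Psi_k)=f_{\rm avg}(\pi)$, and $\mathbb E\,h(\beta_k)=\mathbb E[F(T')]$ because $T'$ is independent of $\Phi'$. Thus

$$\mathbb E[F(T')]=z\Sigma(\beta)\ge z\,\mathbb E\,h(\gamma_k)\ge z\,\mathbb E\,h(\alpha_k)\ge z(1-z)f_{\rm avg}(\pi).\qquad\square$$

PROOF OF THEOREM 4. Use Lemma 5 with the parameters of Lemma 7, and fix the resulting local optimum $S$. Taking $T'=T$ in (5) proves (3).

For (4), apply Lemma 8 to an optimal policy. For each outcome of $T$, fix the charges from Lemma 7. They do not depend on the marks, so the expected total charge of $T'$ is at most $zpF(S)$. Taking expectations in (5) yields

$$z(1-z)\,\mathrm{OPT}\le\left(\left(\tfrac12+4\eta^2\right)zp+\frac{12}\eta+4\right)F(S).$$

Dividing by $z(1-z)$ gives (4). $\square$

## 4. Application to Adaptive Group Match-Making

Consider the match-making problem of [10], with dates replaced by events such as dinners or team meetings. Each event $e\in E$ involves between $2$ and $p$ people, and person $v$ will attend at most $d(v)$ events. This is a $p$-matchoid with one uniform matroid per person.

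Events produce independent feedback. The utility is $f(A,\Phi):=\hat f(\{(e,\Phi(e)):e\in A\})$ for a monotone submodular function $\hat f:2^{E\times O}\to\mathbb R_{\ge0}$. For instance, $\hat f$ may count the people who enjoyed at least one event. Such an $f$ is adaptive monotone submodular [10, Theorem 9], so Theorem 4 applies. The additional structure gives a sharper bound.

**Theorem 9.** *For $\epsilon\in(0,1]$, one can compute in time $n^{O(p)}\mathrm{poly}(1/\epsilon)$ a feasible set $S$ of events such that, with probability at least $1-2^{-n}$,*

$$\mathrm{OPT}\le\left(\frac p2+\sqrt p+\frac32+\epsilon\right)F(S).$$

For $p\ge6$ and small $\epsilon$, a schedule fixed in advance thus has a better guarantee than the factor $p+1$ of the adaptive greedy policy.

PROOF. Let $S$ be a $(p,\tau)$-local optimum with $\sqrt\tau=\epsilon D/(2np^2)$. Define $e_1,\dots,e_k$, $T$, $T'$ and $\Phi'$ as in Lemma 8, for an optimal policy and $z:=1/\sqrt p$. Define $u$ on $T'\setminus S$ as in Lemma 7, and put $u(t):=w(t)$ on $T'\cap S$.

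We first sharpen Lemma 8, following the two-sample argument of [13]. Let $X_0=Y_0$ consist of the events of $S$ paired with their states under a third independent realization. Obtain $X_j$ from $X_{j-1}$ by adding $(e_j,\Phi(e_j))$, and also $(e_j,\Phi'(e_j))$ if $e_j$ is marked. Obtain $Y_j$ from $Y_{j-1}$ by adding only $(e_j,\Phi'(e_j))$, and only if $e_j$ is marked.

Given the past, let $g_j$ be the expected increase in $\hat f(Y_{j-1})$ from adding $e_j$ with a fresh state. The expected increment of $\hat f(Y_j)$ is $zg_j$. Since $Y_{j-1}\subseteq X_{j-1}$, submodularity bounds the expected increment of $\hat f(X_j)$ by $(1+z)g_j$.

The set $T'$ is independent of $\Phi'$ and of the third realization. By submodularity, a second sample of an event $t\in S$ adds at most $w(t)$ in expectation. So, given $T'$, the expectation of $\hat f(Y_k)-\hat f(Y_0)$ is at most $\sum_{t\in T'}u(t)$. Therefore

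$$\mathrm{OPT}\le\mathbb E\,\hat f(X_k)\le F(S)+\left(1+\frac1z\right)\mathbb E\sum_{t\in T'}u(t).\tag{12}$$

Next we use Berman's charging argument [4]. Give person $v$ exactly $d(v)$ slots, and place the events of $S$ involving $v$ in distinct slots. Assign the events of $T$ involving $v$ to distinct slots as well, without reference to the marks, with each event of $S\cap T$ keeping its own slot.

Let $\kappa(t)$ be the sum, over the slots assigned to $t$, of the weight of the event of $S$ in that slot. Empty slots count as zero. Then $\sum_{t\in T}\kappa(t)\le pF(S)$.

If $t\in T'\cap S$, then $u(t)\le\kappa(t)/2$, because $t$ involves at least two people. If $t\in T'\setminus S$ has only empty slots, local optimality gives $u(t)\le\sqrt\tau$. Assign every remaining $t\in T'$ to a heaviest event of $S$ found in its slots. The set $A_s$ assigned to $s$ has at most $p$ members.

Suppose $A_s\ne\emptyset$, and put $\lambda:=\max\{w(s),\sqrt\tau\}$. Clearing the slots assigned to $A_s$ makes room for it. The exchange $(A_s,\{s\})$ therefore gives

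$$\sum_{t\in A_s}\Big(u(t)^2-\lambda\big(\kappa(t)-w(s)\big)\Big)\le w(s)^2+\tau.$$

Using $u(t)^2\ge2\lambda u(t)-\lambda^2$ and $\lambda-w(s)\le\sqrt\tau$, and dividing by $\lambda$, we obtain

$$\sum_{t\in A_s}\big(2u(t)-\kappa(t)\big)\le w(s)+(p+1)\sqrt\tau.$$

Adding up all cases,

$$\sum_{t\in T'}u(t)\le\frac12\sum_{t\in T'}\kappa(t)+\frac12F(S)+np\sqrt\tau.$$

The expected total charge of $T'$ is at most $zpF(S)=\sqrt p\,F(S)$. Also $(1+\sqrt p)\,np\sqrt\tau\le\epsilon D\le\epsilon F(S)$. Substituting in (12) gives

$$\mathrm{OPT}\le\left(1+\frac{(1+\sqrt p)^2}{2}+\epsilon\right)F(S),$$

which is the claimed bound. $\square$

## 5. Conclusions

Under $p$ matroid constraints, the factor $p/2+o(p)$ known for maximizing cardinality is also attainable for weights, for monotone submodular objectives, and against adaptive policies with independent states. Local search with exchanges of bounded size cannot do better than $p/2$, even for unweighted set packing [15], so a smaller leading constant will need a different method. Our proof needs the members of a group to use their shared deletion in distinct matroids. It therefore does not cover matroid $p$-parity, to which the bounds of [7] apply. It also leaves open how well the original match-making problem, with $p=2$, can be approximated.
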